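\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb E}
\newcommand{\pp}{\mathbb P}
\newcommand{\call}{\mathcal L}
\newcommand{\veps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{The Entropy Term for Sparsely Coupled Linear Cocycles,\\ up to a Universal Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Split each matrix of a stationary ergodic cocycle into $k$ pieces with prescribed disjoint supports, and expand the products into monomials. The top Lyapunov exponent is at most the growth rate of the largest monomial plus the entropy $h$ of the words whose monomials can be nonzero. This estimate underlies Rastegar's shape-graph bound, and we ask how far its entropy term can be lowered. We prove that for every choice of supports, in every dimension, no term smaller than $h/900$ is valid for all cocycles. Periodic zero--one cocycles already rule it out. The proof shows that a layered labeled graph spelling $N$ words has an unambiguous subgraph spelling at least $\frac12N^{1/900}$ of them. In the other direction, for every $\veps>0$ we construct supports with $h=\log k$ for which the term $(\frac12+\veps)h$ is valid for all entrywise nonnegative cocycles.
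\end{abstract}

\section{Introduction}

The growth of a stationary product of matrices is measured by its top Lyapunov exponent \cite{fuks}, a number that can seldom be computed. Zero patterns help: for triangular and block-triangular products it is determined by the diagonal \cite{fifa,pincus}. For more general patterns, Rastegar \cite{ras} proposed bounding it by the sum of an \emph{energy}, which controls each term in an expansion of the product, and an \emph{entropy}, which counts the terms. In this paper we determine the smallest valid entropy term for every pattern, up to an absolute constant factor.

Write $[d]=\{1,\dots,d\}$. A \emph{shape set} $\call=\{L_1,\dots,L_k\}$ is a family of nonzero $d\times d$ zero--one matrices with disjoint supports. We view it as a directed graph $G$ on $[d]$, with an edge $j\to i$ labeled $s$ when $L_s(i,j)=1$. We assume throughout that $G$ has a directed cycle, since otherwise all long products vanish. An \emph{$\call$-cocycle} is a stationary ergodic sequence of real matrices
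\[
A_n=A_{n,1}+\dots+A_{n,k},\qquad \E\log^+\|A_1\|<\infty,
\]
in which $A_{n,s}$ vanishes outside the support of $L_s$. A periodic sequence is regarded as a cocycle by giving it a uniformly random phase. Expanding the product gives
\[
X_n:=A_n\cdots A_1=\sum_{w\in[k]^n}A_w,\qquad A_w:=A_{n,w_n}\cdots A_{1,w_1}.
\]
Let $\gamma_1=\lim\frac1n\log\|X_n\|$, and let $\beta_s$ be the top exponent of $(A_{n,s})_{n\ge1}$. The \emph{shape graph} has as vertices the zero patterns of products of the $L_s$, and its edge labeled $s$ leads from $v$ to the pattern of $L_sv$. The main result of \cite[Section~4]{ras} contains the following bound.

\begin{proposition}[\cite{ras}]\label{ras}
Suppose that every directed cycle of the shape graph is a self-loop, and that no nonzero vertex has two self-loops. Call $s$ a loop label if it labels a self-loop at a nonzero vertex, and suppose that for each loop label $A_{1,s}$ is a.s.\ invertible with $\E\log^+\|A_{1,s}^{-1}\|<\infty$. Then $\gamma_1\le\beta+\log k$, where $\beta$ is the maximum of $\beta_s$ over the loop labels.
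\end{proposition}

The proof in \cite{ras} has two steps. The first uses the hypotheses to show that $\beta$ bounds, and hence equals, the growth rate of the largest monomial,
\[
\beta_*:=\lim_{n\to\infty}\frac1n\log\max_{w\in[k]^n}\|A_w\|.
\]
For any $\call$-cocycle this limit exists and is a.s.\ constant, by Kingman's subadditive ergodic theorem. The second step counts monomials and needs no hypotheses. Call $w$ \emph{admissible} if it is spelled by a walk in $G$, and put
\[
h=h(\call):=\lim_{n\to\infty}\frac1n\log\#\{w\in[k]^n:\ w\text{ is admissible}\}\le\log k.
\]
Only admissible words give nonzero monomials, so every $\call$-cocycle satisfies
\begin{equation}\label{upper}
\gamma_1\le\beta_*+h.
\end{equation}
Admissible words correspond to walks in the shape graph that start at some $L_s$ and avoid the zero matrix. Thus $h=\log\rho(M)$, where $M$ is the adjacency matrix of that graph with the zero matrix deleted and $\rho$ is the spectral radius. This is the refinement of $\log k$ suggested in \cite[Section~4.1]{ras}.

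Section~5 of \cite{ras} asks for better entropy terms and for a treatment of patterns with feedback. Accordingly, let $c(\call)$ be the least constant such that
\[
\gamma_1\le\beta_*+c(\call)\qquad\text{for all $\call$-cocycles},
\]
and define $c_+(\call)$ in the same way using only entrywise nonnegative cocycles. Our main result, Theorem~\ref{main}, is that every shape set satisfies
\[
\frac{h(\call)}{900}\le c_+(\call)\le c(\call)\le h(\call).
\]

The obstacle to a lower bound is ambiguity. Many walks may spell the same word, and then one monomial can carry most of $X_n$. The closest earlier work on this obstacle is in symbolic dynamics. Marcus, Petersen and Williams \cite{mpw} showed that a factor code on an irreducible shift of finite type has a finite-to-one surjective restriction to a sofic subshift, but not always to a subshift of finite type. Likewise, images of Markov chains of increasing order approach the full entropy but need not attain it; see also Han, Marcus and Wu \cite{hmw}. The positive results allow additional memory, which here would mean enlarging the matrices. A cocycle must use the given $d$ coordinates, and under this restriction we know of no earlier lower bound that is independent of $d$. For a constant nonnegative matrix with one label per entry, where there is no ambiguity, \eqref{upper} is an inequality of Friedland \cite{fried}.

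Section~\ref{energy} explains why $\beta$ must give way to $\beta_*$ in the presence of feedback, and translates the problem into one about layered graphs. Section~\ref{small} shows that \eqref{upper} can be improved. It gives a $9\times9$ shape set with $c<h$, and shape sets with $h=\log k$ and $c_+\le(\frac12+\veps)h$. Section~\ref{lower} proves the lower bound, and Section~\ref{discussion} describes what remains open.

\section{Feedback and trellises}\label{energy}

We first show that the choice of entropy term is degenerate when the energy involves only the individual exponents $\beta_s$. That acyclicity makes the entropy vanish is already indicated in \cite[Section~4.1]{ras}.

\begin{proposition}\label{degenerate}
\textup{(a)} Under the hypotheses of Proposition~\ref{ras}, $h=0$ and $\gamma_1=\beta$.

\textup{(b)} If some closed walk in $G$ uses two different labels, there is a periodic zero--one $\call$-cocycle with $\gamma_1=0$ and $\beta_s=-\infty$ for every $s$.
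\end{proposition}

\begin{proof}
(a) Let $w$ be the word of a closed walk. The walk in the shape graph that reads $www\cdots$ avoids the zero matrix and is eventually constant. Hence $w$ is a power of a loop label. In particular, a loop label $s$ exists, and all edges within one strongly connected component of $G$ have the same label. Since $A_{1,s}$ is invertible, the support of $L_s$ contains a permutation, so every vertex lies on a cycle labeled $s$. Therefore all edges within components have label $s$, and $s$ is the only loop label. An admissible word has fewer than $d$ other letters, which gives $h=0$.

After ordering the components, $A_n$ and $A_{n,s}$ are block triangular with the same diagonal blocks. We apply the Furstenberg--Kifer lemma \cite[Lemma~3.6]{fifa}, in the stationary form given in \cite[Section~2]{ras}. It states that the top exponent of a stationary ergodic block-triangular sequence is the largest top exponent of its diagonal blocks, provided that the matrices and the inverses of the diagonal blocks have $\log^+$-integrable norms. Thus $\gamma_1=\beta_s=\beta$.

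(b) Traverse the closed walk periodically, and let $A_n$ have a single entry $1$, on the edge used at time $n$. Each $X_n$ has a single entry $1$, while each sequence $(A_{n,s})_n$ vanishes at least once per period.
\end{proof}

A \emph{trellis} of length $n$ is a finite directed graph with layers $0,\dots,n$, in which each edge is labeled and goes from one layer to the next. Layer $n$ consists of one vertex, the \emph{sink}, and every vertex has a path to it. Let $U(x)$ be the set of words spelled by paths from $x$ to the sink, and let $N(x)=|U(x)|$. Note that $N(x)$ is nonincreasing along paths.

A set $H$ of edges is \emph{unambiguous} if distinct $H$-paths from the same vertex to the sink always spell distinct words. We write $Z_H(x)$ for the number of $H$-paths from $x$ to the sink.

For $o\in[d]$, let $C_n(o)$ be the number of words spelled by closed walks of length $n$ at $o$. If $C_n(o)>0$, these walks form a trellis $T_n(o)$, whose vertices are the pairs (time, position) that they visit. Its first vertex $u=(0,o)$ has $N(u)=C_n(o)$.

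\begin{lemma}\label{unroll}
\textup{(a)} If $H$ is unambiguous in $T_n(o)$ and $Z_H(u)\ge1$, there is a periodic zero--one $\call$-cocycle with $\beta_*=0$ and $\gamma_1=\frac1n\log Z_H(u)$.

\textup{(b)} For every $\veps>0$ there are a vertex $o$ and arbitrarily large $n$ with $C_n(o)\ge e^{(h-\veps)n}$.
\end{lemma}

\begin{proof}
(a) For $t\in[n]$, let $A_t$ be the zero--one matrix of the edges of $H$ entering layer $t$, and extend periodically. The exponents may be computed at phase zero, which has positive probability. With $E_{oo}$ denoting the matrix unit at $(o,o)$, the product over one period is $Z_H(u)E_{oo}$, and every monomial over one period is $0$ or $E_{oo}$.

(b) Let $h'=\sup_{n,o}\frac1n\log C_n(o)\ge0$. Cut a walk at its last visit to its initial vertex, cross the next edge, and repeat. This writes the walk as at most $d$ closed walks, possibly empty, separated by single edges. So the number of admissible words of length $n$ is at most $e^{h'n}$ times a polynomial in $n$, and $h'\ge h$. Finally, $C_{mn}(o)\ge C_n(o)^m$.
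\end{proof}

Conversely, take a trellis of length $n\ge2$ without parallel edges, in which every vertex is reachable from a single vertex $u$ of layer $0$. Identifying $u$ with the sink gives the graph of a shape set, which we call the \emph{closure} of the trellis. Given weights on the edges of the trellis, let $f(w)$ be the sum, over the paths from $u$ to the sink that spell $w$, of the products of their weights.

\begin{lemma}\label{closure}
The closure has $h=\frac1n\log N(u)$. If $g\ge1$ and $|\sum_wf(w)|\le g\max_w|f(w)|$ for all real weights, then $c\le\frac1n\log g$. If the inequality holds for all nonnegative weights, then $c_+\le\frac1n\log g$.
\end{lemma}

\begin{proof}
A walk from $j$ visits $u$ exactly at the times in one residue class modulo $n$, determined by $j$. This gives the formula for $h$. It also shows that, for words $w$ of length $t\ge2n$, the entry $A_w(i,j)$ is a product of functions of consecutive subwords of $w$. The first and last subwords have length less than $n$. The others, at most $t/n$ in number, have length $n$, and their functions are of the form $f$. Summing each factor separately gives
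\[
|X_t(i,j)|\le k^{2n}g^{t/n}\max_w|A_w(i,j)|.\qedhere
\]
\end{proof}

\section{Shape sets with a smaller entropy term}\label{small}

We start with a small case in which the optimal term can be computed exactly, with arbitrary signs allowed.

\begin{example}\label{nine}
Consider the trellis with edges
\begin{gather*}
u\to a_1,a_2,a_3;\qquad a_1,a_2\to p\to b_1,b_2;\\
a_2,a_3\to q\to b_2,b_3;\qquad b_1,b_2,b_3\to\text{sink}.
\end{gather*}
The edge entering $a_x$ has label $x$, the edge leaving $b_y$ has label $y$, and all other labels are $1$. There are seven words $x11y$, so the closure has $d=9$ and $h=\frac14\log7$. We claim that $c=c_+=\frac14\log6$.

As a $3\times3$ array, $f=P+Q$, where $P$ and $Q$ have rank at most one and are supported on $\{1,2\}^2$ and $\{2,3\}^2$. Suppose $|f|\le1$. If one of the seven values is nonpositive, then $\sum f\le6$. Otherwise $P_{11},P_{12},P_{21}\in(0,1]$, so $P_{22}>0$ and
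\[
P_{12}+P_{21}\le1+P_{12}P_{21}=1+P_{11}P_{22}\le1+P_{22}.
\]
Thus $\sum P\le2+2P_{22}$, and similarly $\sum Q\le2+2Q_{22}$. Again $\sum f\le4+2f_{22}\le6$. The same applies to $-f$, and Lemma~\ref{closure} gives the upper bound. Deleting the edge $a_2\to q$ leaves an unambiguous set with six paths, so Lemma~\ref{unroll}(a) gives equality.
\end{example}

For nonnegative cocycles, almost half of the entropy term can be superfluous.

\begin{theorem}\label{half}
For every $\veps>0$ there is a shape set with $k\ge2$ labels for which every word is admissible, so that $h=\log k$, and
\[
c_+(\call)\le\big(\tfrac12+\veps\big)\log k.
\]
\end{theorem}

In the construction, a path chooses its letters through a hierarchy of nested sets. If the weights leave little freedom in these choices, there are effectively few paths. If they leave much freedom, substantial weight falls on words with many repeated letters, and such words are few. The idea of forcing cross terms into a small set was suggested by the induced-matching decompositions of \cite{ams}.

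The next lemma expresses this tradeoff at one level. Its proof uses the resampling coupling from the proof by Mossel, Niles-Weed, Sun and Zadik \cite{mnsz} of the spread lemma of \cite{alwz}.

\begin{lemma}\label{sets}
Let $b,m\ge1$ be integers, let $0<\delta<1$, and put $\lambda=\delta^2/(2e\,b^{1+\delta})$. If $\mu_1,\dots,\mu_b$ are probability measures on the $m$-element subsets of a set of size $bm$, then
\[
\sum_{x_1,\dots,x_b}\mu_1(x_1)^2\cdots\mu_b(x_b)^2\,b^{-|x_1\cup\dots\cup x_b|}\ge\lambda^{bm}.
\]
\end{lemma}

\begin{proof}
For any subset $S$, the sum is at least $b^{-|S|}\prod_s\Phi_s(S)$, where $\Phi_s(S)=\sum_x\mu_s(x)^2b^{-|x\setminus S|}$. Let $S$ contain each element independently with probability $\delta$. Since $\E|S|=\delta bm$, it suffices to prove that
\begin{equation}\label{phi}
\E\log\Phi_s(S)\ge-m\log(2eb/\delta^2).
\end{equation}
Drop the index $s$. Let $\xi$ have law $\mu$ and be independent of $S$, and put $V=S\cup\xi$ and $\zeta(v)=\mu\{x:x\subset v\}$. For $x\subset v$ we have $\pp(\xi=x,V=v)=\delta^{-m}\mu(x)\pp(S=v)$. So, given $V$, the law of $\xi$ is $\mu(x)/\zeta(V)$ on the sets $x\subset V$, and $\E[1/\zeta(V)]\le\delta^{-m}$. Write $\mathsf H$ for Shannon entropy and $\mathsf I$ for mutual information. By Jensen's inequality,
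\[
\mathsf I(\xi;V)=\E\log\frac1{\zeta(V)}\le m\log\frac1\delta.
\]
Given $(\xi,S)$, sample $\xi'$ from the conditional law of $\xi$ given $V$. Then $\xi'$ has law $\mu$, and $\mathsf I(\xi;\xi')\le\mathsf I(\xi;V)$. Since $\xi'\setminus S\subset\xi'\cap\xi$,
\[
\Phi(S)\ge\zeta(V)\,\E\big[\mu(\xi')\,b^{-|\xi'\cap\xi|}\ \big|\ \xi,S\big].
\]
Jensen's inequality and the identity $\mathsf H(\xi')=\mathsf I(\xi;\xi')+\mathsf H(\xi'\mid\xi)$ now give
\[
\E\log\Phi(S)\ge-2m\log\frac1\delta-\mathsf H(\xi'\mid\xi)-\E|\xi'\cap\xi|\log b.
\]
For each $m$-element set $x$ we have $\sum_{x'}b^{-|x'\setminus x|}\le2^m(1+1/b)^{bm}\le(2e)^m$. By Gibbs' inequality,
\[
\mathsf H(\xi'\mid\xi)\le m\log(2e)+\E|\xi'\setminus\xi|\log b.
\]
As $|\xi'\setminus\xi|+|\xi'\cap\xi|=m$, we obtain \eqref{phi}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{half}]
Let $b\ge4$ be a perfect square, $j\ge1$, $n=b^j$, $k=\sqrt n$ and $\Omega=[k]^2$. A \emph{block} is an interval $\{(a-1)b^i+1,\dots,ab^i\}\subset[n]$ with $0\le i\le j$. A block with $i\ge1$ splits into $b$ \emph{children} of length $b^{i-1}$. A \emph{configuration} $z$ assigns to each block $I$ a set $z_I\subset\Omega$ with $|z_I|=|I|$, so that $z_I\subset z_J$ whenever $I\subset J$. The singletons $z_{\{p\}}$ form a word $w(z)\in\Omega^n=[k]^{2n}$.

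For $w\in\Omega^n$, let $D_I(w)=\{w_p:p\in I\}$. Choosing sets $z_I\supset D_I(w)$ from the largest block downward shows that every word is of the form $w(z)$.

Define a trellis of length $2n$ as follows. Layer $2p-1$ consists of the restrictions of configurations to the blocks containing $p$. For $0<p<n$, layer $2p$ consists of their restrictions to the blocks containing both $p$ and $p+1$. Layers $0$ and $2n$ each consist of the restriction to the block $[n]$. Join each vertex of layer $2p-1$ to its restrictions in the two adjacent layers, and label these two edges, in order, by the coordinates of the element of $z_{\{p\}}$. There are no parallel edges. Since blocks are intervals, complete paths correspond bijectively to configurations, and $z$ spells $w(z)$. Let $\call$ be the closure. Every word is admissible for $\call$.

Fix nonnegative weights with $f\not\equiv0$, normalized so that $\sum f=1$. They define a probability measure $\mu$ on configurations, and $f$ is the law of $w(z)$. The weight $\mu(z)$ is a product over $p$ of functions of $(z_I)_{I\ni p}$. Hence, given the sets on a block and on its ancestors, the parts of $z$ inside its children are independent of each other and of the rest of $z$. Therefore
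\[
\mu(z)=\prod_{I\ne[n]}\mu_I\big(z_I\mid(z_J)_{J\supsetneq I}\big)
\]
for some probability kernels $\mu_I$. For $|I|>1$, let $\sigma_I(z)$ be the size of the union of the sets on the children of $I$. Applying Lemma~\ref{sets} to each such block, starting with the smallest, gives
\begin{equation}\label{square}
\sum_z\mu(z)^2\prod_{|I|>1}b^{-\sigma_I(z)}\ge\lambda^{jn}.
\end{equation}

Put $\nu(w)=\prod_{I\ne[n]}b^{-|D_I(w)|}$. The sets $D_I(w)$ determine $w$. Each is contained in a set of size at most $b|I|$, namely the set of its parent, or $\Omega$ if the parent is $[n]$. The sum of $b^{-|D|}$ over the subsets $D$ of such a set is at most $(1+1/b)^{b|I|}\le e^{|I|}$. Thus $\sum_w\nu(w)\le e^{jn}$. Also $|D_I(w(z))|\le\sigma_I(z)$ for $|I|>1$, while the singleton blocks contribute $b^{-n}$ to $\nu$. By \eqref{square},
\[
e^{jn}\max_wf(w)^2\ge\sum_w\nu(w)f(w)^2\ge\sum_z\mu(z)^2\nu(w(z))\ge b^{-n}\lambda^{jn}.
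\]
Lemma~\ref{closure} yields $c_+\le\frac14\big(\log b+j\log(e/\lambda)\big)$. Since $\log k=\frac j2\log b$,
\[
\frac{c_+}{\log k}\le\frac12\Big(1+\frac1j+\delta+\frac{\log(2e^2/\delta^2)}{\log b}\Big).
\]
Choose $j$ large and $\delta$ small, and then $b$ large.
\end{proof}

\section{A universal lower bound}\label{lower}

One might hope to push the construction of Section~\ref{small} further and make $c_+/h$ arbitrarily small. Our main theorem excludes this.

\begin{theorem}\label{main}
\textup{(a)} For every vertex $u$ of every trellis there is an unambiguous set of edges $H$ with
\[
Z_H(u)\ge\tfrac12N(u)^{1/900}.
\]

\textup{(b)} For every shape set $\call$ and every $\veps>0$ there is a periodic zero--one $\call$-cocycle with $\beta_*=0$ and $\gamma_1\ge h(\call)/900-\veps$. Consequently,
\[
\frac{h(\call)}{900}\le c_+(\call)\le c(\call)\le h(\call).
\]
\end{theorem}

\subsection{Theorem~\ref{main} in examples}

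The upper end of this range is attained in familiar cases.

\begin{example}
Suppose that each $L_s$ has at most one $1$ in each column, and take $A_n=\sum_sL_s$. The monomials of admissible words are nonzero zero--one matrices, so $\beta_*=0$ and $\gamma_1=h$. Hence $c_+=c=h$. For the $d$ powers of a cyclic permutation matrix of order $d$, this value is $\log k$.

The same argument covers the transfer-matrix models of \cite[Section~4.1]{ras}, in which $\call$ consists of the identity and one matrix unit for each edge of a loopless network. If the network has adjacency matrix $B$, then $c=\log(1+\rho(B))$. This is zero exactly when the network is acyclic.
\end{example}

\begin{example}\label{blow}
Let $J_m$ be the $m\times m$ matrix of ones, and let $\call_m=\{L_s\otimes J_m:s\in[k]\}$. Its labeled shape graph is isomorphic to that of $\call$. If $m\ge C_n(o)\ge1$, choose one closed walk for each word counted by $C_n(o)$. Route these walks from a common copy of $o$ back to itself, through separate copies of the intermediate vertices. Lemma~\ref{unroll} then gives $c_+(\call_m)\to h(\call)$. So $\log\rho(M)$ is exactly the best entropy term that depends only on the abstract shape graph. The savings in Section~\ref{small} use finer information about the supports.
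\end{example}

\subsection{Proof of Theorem~\ref{main}}

We first show that a vertex with many words can branch into distinguishable paths, with a controlled loss in the number of remaining words. This cannot simply be iterated, because branches from different vertices may cross and create ambiguity. If there are many crossings, however, many starting vertices can be sent to a common vertex and share one continuation. An induction over $r$ starting vertices, with a factor $\sqrt r$ in the claim, gains equally from branching and from merging.

Two words are \emph{incomparable} if neither is a prefix of the other. A path \emph{leaves} each of its vertices except the last. A \emph{fan} at $u$ is a family of paths of positive length starting at $u$ such that
\begin{itemize}
\item[(F1)] their words are pairwise incomparable;
\item[(F2)] two paths that leave the same vertex coincide up to that vertex.
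\end{itemize}
To construct a fan with given words and endpoints, it is enough to check (F1) and
\begin{itemize}
\item[(F2$'$)] two paths that leave the same vertex spell the same word up to that vertex.
\end{itemize}
Indeed, for each vertex $x\ne u$ that is left by some path, select the edge by which one such path enters $x$. The selected edges form a tree rooted at $u$. By (F2$'$) and induction on the layer, the tree path to $x$ spells the same word as every path leaving $x$ does up to $x$. Now replace all but the last edge of each path by the corresponding tree path.

\begin{lemma}[Existence of large fans]\label{fan}
If $N(u)>2^{900}$, then for some integer $i\ge1$ there is a fan of $64^i$ paths at $u$ all of whose endpoints $x$ satisfy $N(x)\ge2^{-448i}N(u)$.
\end{lemma}

\begin{proof}
We may assume that $u$ is in layer $0$. Write $N=N(u)$ and $w_{\le t}=w_1\cdots w_t$. For a word $y$, let $p(y)$ be the fraction of the words in $U(u)$ that begin with $y$. The values of $p$ on pairwise incomparable words sum to at most $1$.

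For each $w\in U(u)$, fix a path $u=x_0(w),\dots,x_n(w)$ spelling it, and put $q_t(w)=N(x_t(w))/N$. Let $\tau(w)$ be the first $t$ such that
\begin{equation}\label{stop}
p(w_{\le t})\le2^{-64}q_t(w)^{1/4}.
\end{equation}
This fails at $t=0$ and holds at $t=n$, where $p(w)=q_n(w)=1/N$. Let $\pi_w$ be the path stopped at time $\tau(w)$.

Set $\eta_i=2^{-64(i+6)}$, and define the \emph{class} of $w$ as the least $i\ge1$ with $q_{\tau(w)}(w)\ge\eta_i$. Some class $i$ contains at least $2^{-i}N$ words. From now on we consider only words of this class. We build the fan from initial segments of their stopped paths. The endpoint condition will then hold, since $\eta_i\ge2^{-448i}$.

\medskip\noindent\emph{Case $i=1$.}
Let $Y$ be the set of minimal elements, in the prefix order, among the words $w_{\le\tau(w)}$. Its members are pairwise incomparable and have $p\le2^{-64}$, and every word of the class begins with one of them. Thus $|Y|\ge2^{63}$.

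Build a word $\omega\in Y$ letter by letter, always choosing a letter that retains the most members of $Y$. If $d_t$ letters are available at step $t$, then
\[
2^{63}\le|Y|\le\prod_td_t\le2^{\sum_t(d_t-1)}.
\]
Take $\omega$ together with all words $\omega_{\le t-1}a$, where $a\ne\omega_t$ is available at step $t$. These are at least $64$ pairwise incomparable words. Each is spelled by an initial segment of a stopped path. All their proper prefixes are prefixes of $\omega$, so (F2$'$) holds.

\medskip\noindent\emph{Case $i\ge2$.}
Put $\theta=2^{-64}\eta_i^{1/4}=2^{-16i-160}$. Since $\eta_i\le q_{\tau(w)}(w)<2^{64}\eta_i$ and $q_t(w)$ is nonincreasing in $t$,
\begin{equation}\label{freq}
p(w_{\le t})>\theta\quad\text{for }t<\tau(w),\qquad p(w_{\le\tau(w)})<2^{16}\theta.
\end{equation}
Call a vertex $x$ \emph{large} if $N(x)\ge\theta^2N$, and \emph{small} otherwise. Let $y(w)$ be the word spelled by $\pi_w$ up to the last large vertex that it leaves. As \eqref{stop} fails there, $p(y(w))>2^{-64}\theta^{1/2}$. So the set of words $y(w)$ has at most $2^{64}\theta^{-1/2}$ maximal elements in the prefix order. We can therefore choose a subset $W$ of the class, with
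\[
|W|\ge2^{-i-64}\theta^{1/2}N,
\]
such that the words $y(w)$, $w\in W$, are all prefixes of one word. The paths $\pi_w$, $w\in W$, then satisfy (F2$'$) at large vertices.

For $v,w\in W$ with $\tau(v)\le\tau(w)$, say that $v$ \emph{excludes} $w$ if
\begin{itemize}
\item[(i)] $v_{\le\tau(v)}$ is a prefix of $w$, or
\item[(ii)] $\pi_v$ and $\pi_w$ leave a common small vertex.
\end{itemize}
Fix $v$. By \eqref{freq}, fewer than $2^{16}\theta N$ words satisfy (i). To count those satisfying (ii), let $x$ be the first small vertex of $\pi_v$, and let $s$ be its layer. For each such $w$, choose a layer $t$ in which both paths leave a common small vertex. Then $s\le t<\tau(v)$, and
\[
\widehat w:=v_{s+1}\cdots v_t\,w_{t+1}\cdots w_n\in U(x).
\]
Index the letters of $\widehat w$ by $s+1,\dots,n$. Let $t'$ be the largest integer in $[s,\tau(v)-1]$ such that $\widehat w$ agrees with $v$ in positions $s+1,\dots,t'$. Then $\widehat w$ determines $t'$, and since $t'\ge t$ it also determines $w_{t'+1}\cdots w_n$. Moreover $t'<\tau(w)$, so by \eqref{freq} there are at most $1/\theta$ possibilities for $w_{\le t'}$. Hence at most $N(x)/\theta<\theta N$ words satisfy (ii). In total, $v$ excludes at most $2^{17}\theta N$ words, including itself.

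Now repeatedly select a remaining word of $W$ with the least value of $\tau$, and delete all the words that it excludes. The stopped paths of the selected words satisfy (F1) and (F2$'$). Their number is at least
\[
\frac{|W|}{2^{17}\theta N}\ge2^{-i-81}\theta^{-1/2}=2^{7i-1}\ge64^i.\qedhere
\]
\end{proof}

\begin{proof}[Proof of (a)]
We prove a stronger statement. \emph{Let $N>0$ be real, and let $u_1,\dots,u_r$ be vertices, in any layers and not necessarily distinct, with $N(u_a)\ge N$ for all $a$. Then some unambiguous $H$ satisfies}
\begin{equation}\label{induct}
\sum_{a=1}^rZ_H(u_a)\ge\tfrac12\sqrt r\,N^\kappa,\qquad\kappa=\tfrac1{900}.
\end{equation}
If $N\le2^{900}$, keep one outgoing edge at each vertex other than the sink. The left side is then $r$, which suffices. For $N>2^{900}$ we use induction on $\lceil\log_2N\rceil$.

Apply Lemma~\ref{fan} to each $u_a$. Some value of $i$ is obtained for $r'\ge2^{-i}r$ of the indices $a$, and we discard the other indices. Put
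\[
\Lambda=8^i,\qquad N'=2^{-448i}N,\qquad S=\{x:N(x)\ge N'\}.
\]
Predecessors of vertices of $S$ are in $S$. So each remaining index has a fan of $\Lambda^2$ paths lying in $S$. Since $\Lambda r'/2\ge4^ir/2\ge2^ir$ and $(N')^\kappa\ge2^{-i/2}N^\kappa$, it is enough to obtain
\begin{equation}\label{goal}
\sum_aZ_H(u_a)\ge\tfrac12\sqrt{\Lambda r'/2}\,(N')^\kappa.
\end{equation}

Let $S^\circ$ be the set of vertices of $S$ that have an edge into $S$, and let $\partial S=S\setminus S^\circ$. Every vertex of $S$ reaches $\partial S$, where a vertex is considered to reach itself. A path starting outside $S^\circ$ never enters $S^\circ$.

Call a set $F$ of edges inside $S$ a \emph{routing} if every vertex of $S^\circ$ has an outgoing edge in $F$, and the maximal $F$-paths from any one vertex of $S$ spell pairwise incomparable words. These paths end in $\partial S$. Given a routing $F$ and an unambiguous set $H'$, let $H$ consist of $F$ and of the edges of $H'$ that start outside $S^\circ$. From a vertex outside $S^\circ$, the $H$-paths are exactly the $H'$-paths. From a vertex of $S$, an $H$-path to the sink is a maximal $F$-path followed by an $H'$-path. Hence $H$ is unambiguous, and
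\begin{equation}\label{glue}
Z_H(x)=\sum_{\pi}Z_{H'}(\text{endpoint of }\pi)\qquad(x\in S),
\end{equation}
where $\pi$ runs over the maximal $F$-paths from $x$.

A \emph{cluster} is a set of exactly $\Lambda$ indices whose vertices $u_a$ all reach a common vertex of $S$, and hence a common vertex of $\partial S$. Choose a maximal family of disjoint clusters.

\medskip\noindent\emph{Merging: the clusters cover at least $r'/2$ indices.}
There are $m\ge r'/(2\Lambda)$ clusters. Let $x_1,\dots,x_m\in\partial S$ be their common vertices, and let $H'$ be given by the induction hypothesis for these vertices and $N'$. For $x\in S$, let $\phi(x)$ be the maximum of $Z_{H'}$ over the vertices of $\partial S$ reachable from $x$. At each $x\in S^\circ$, choose one edge to a vertex of $S$ with the same value of $\phi$. These edges form a routing, and \eqref{glue} gives $Z_H=\phi$ on $S$. Therefore
\[
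\sum_aZ_H(u_a)\ge\Lambda\sum_{\ell=1}^mZ_{H'}(x_\ell)\ge\tfrac12\Lambda\sqrt m\,(N')^\kappa,
\]
which implies \eqref{goal}.

\medskip\noindent\emph{Branching: the set $R$ of uncovered indices has more than $r'/2$ elements.}
By maximality, each vertex of $S$ is reached from $u_a$ for fewer than $\Lambda$ indices $a\in R$. Order $R$ uniformly at random, and let the \emph{owner} of a vertex be the first index that reaches it, if there is one. (Random ranks are used in this way for reachability problems by Cohen \cite{cohen}.) Keep a path in the fan of $a\in R$ if $a$ owns its endpoint. Each path is kept with probability at least $1/\Lambda$. So we can fix an order for which the number $m$ of kept paths is at least $|R|\Lambda\ge\Lambda r'/2$.

An index that reaches a vertex of a path also reaches its endpoint. Hence each index owns every vertex of its kept paths, and kept paths of different indices are vertex-disjoint. Let $F$ consist of the edges of the kept paths, together with one edge into $S$ from each vertex of $S^\circ$ that no kept path leaves.

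We check that $F$ is a routing. First, \emph{if a kept path leaves $x$, then every maximal $F$-path from $x$ begins with the entire portion after $x$ of some kept path leaving $x$.} This follows by backward induction on the layer. The first edge $e$ belongs to a kept path $\pi$, and we are done if it is the last edge of $\pi$. Otherwise $\pi$ leaves the head $x'$ of $e$, and by induction the rest begins with the portion after $x'$ of a kept path $\pi'$ leaving $x'$. By disjointness and (F2), $\pi'$ coincides with $\pi$ up to $x'$. So $\pi'$ contains $e$, as required.

Now take two distinct maximal $F$-paths from the same vertex, and let $x$ be the vertex where they first part. It has two outgoing edges in $F$, so a kept path leaves it. The two continuations from $x$ begin with the portions after $x$ of two distinct paths of one fan. These fan paths coincide up to $x$, so by (F1) those portions spell incomparable words. Thus $F$ is a routing.

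Extend each kept path to a maximal $F$-path, and let $x_1,\dots,x_m\in\partial S$ be the endpoints, listed with repetition. Distinct paths of the same fan have distinct extensions, by (F1). Let $H'$ be given by the induction hypothesis for $x_1,\dots,x_m$ and $N'$. By \eqref{glue},
\[
\sum_aZ_H(u_a)\ge\sum_{\ell=1}^mZ_{H'}(x_\ell)\ge\tfrac12\sqrt m\,(N')^\kappa.
\]
This is again \eqref{goal}. The induction is complete, and part (a) is the case $r=1$ of \eqref{induct}.
\end{proof}

\begin{proof}[Proof of (b)]
Choose $o$ and $n\ge2/\veps$ as in Lemma~\ref{unroll}(b), and apply part (a) to $T_n(o)$. Lemma~\ref{unroll}(a) gives a periodic zero--one cocycle with $\beta_*=0$ and
\[
\gamma_1\ge\frac{h-\veps}{900}-\frac{\log2}{n}\ge\frac h{900}-\veps.
\]
Hence $c_+\ge h/900$. The inequality $c_+\le c$ holds by definition, and $c\le h$ is \eqref{upper}.
\end{proof}

\section{Discussion and outlook}\label{discussion}

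\paragraph{The universal constant.}
Theorems~\ref{half} and~\ref{main} give
\[
\frac1{900}\le\inf_{\call:\ h(\call)>0}\frac{c_+(\call)}{h(\call)}\le\frac12.
\]
We have not optimized the lower constant, and we do not know the value of the infimum. The proof of Theorem~\ref{half} uses nonnegativity. For the corresponding infimum of $c/h$, our bounds are $1/900$ and the ratio $\log6/\log7$ from Example~\ref{nine}.

\paragraph{Overlapping supports.}
Theorem~\ref{main}(a) allows parallel edges. Part (b) therefore holds, with the same proof, when the supports of the $L_s$ overlap. In that case a cocycle is understood as a sequence of tuples $(A_{n,1},\dots,A_{n,k})$, and it is the pieces that are zero--one matrices.

\paragraph{Markov inputs.}
Choose a uniformly random path of $H$, independently in each period. This is a first-order Markov chain on $G$ with periodic transition probabilities. Its labels determine its trajectory and have entropy rate at least $h/900-\veps$. In the language of \cite{hmw,mpw}, a clock is enough to achieve a fixed fraction of the capacity, with no additional memory of past inputs.

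\paragraph{The role of time dependence.}
The clock cannot be removed from our construction. Close a chain of $m$ links by an edge labeled $2$, where each link offers a route spelling $1$ and a route spelling $11$. The words $1^a2$, $m\le a\le2m$, can be concatenated freely, so $h\ge\log(m+1)/(2m+1)$. Suppose that a fixed subgraph contains a cycle and has no two walks with the same ends and the same word. Then it retains both routes in at most one link, and its entropy is at most $(\log2)/(m+1)=o(h)$. We do not know whether a bound like Theorem~\ref{main}(b) holds when only constant or i.i.d.\ cocycles, with arbitrary weights, are allowed.

\end{document}
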